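\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Avoid}{\textsc{Avoid}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Nucleolus Beyond Dynamic Programming: Branched Systems and the Treewidth Boundary for $b$-Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Nucleolus Beyond Dynamic Programming}
\institute{}
\maketitle

\begin{abstract}
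K\"onemann and Toth showed that a dynamic program for the minimum excess coalition problem yields an efficient algorithm for the nucleolus. They asked how this extends to Branched Polyhedral Systems, in which each step of the program is itself a combinatorial optimization problem. We give an exact answer. For any efficiently evaluable family of local problems, computing the nucleolus of the games built from it is polynomial-time equivalent to optimizing a single local problem outside a hyperplane. Hence dynamic programs, supermodular functions and matching games can be nested to any depth. On the other hand, the nucleolus can be NP-hard even when all local polytopes have compact extended formulations. For $b$-matching games we obtain an algorithm whose exponent depends only on a treewidth parameter of the vertices with capacity above one. It covers both weighted matching games and graphs of bounded treewidth. We prove that its exponent is optimal up to a constant factor under the Exponential Time Hypothesis. We also prove that, unless $\mathrm{P}=\mathrm{NP}$, the nucleolus of weighted $b$-matching games is tractable on a minor-closed class of graphs exactly when the class has bounded treewidth.
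\keywords{Combinatorial Optimization \and Algorithmic Game Theory \and Nucleolus \and Treewidth}
\end{abstract}

\section{Introduction and Related Work}\label{sec:intro}

A \emph{cooperative game} $(n,\nu)$ assigns a value $\nu(S)$ to each coalition $S$ of the players $[n]$, with $\nu(\emptyset)=0$. The \emph{nucleolus} divides $\nu([n])$ so that the worst treated coalition does as well as possible, then the second worst, and so on. To compute it one must control exponentially many coalitions, and most known algorithms are tailored to one class of games.

K\"onemann and Toth~\cite{KT} gave a general method: it is enough to have an integral dynamic program that finds a worst treated coalition. Their main application is to $b$-matching games on graphs of bounded treewidth. They closed by asking how the method extends to the Branched Polyhedral Systems of Kaibel and Loos~\cite{KL}, which also have integral extended formulations. A step of a dynamic program picks a set of subproblems from an explicit list. A step of a branched system picks it by solving a local optimization problem, which may have exponentially many solutions.

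Our first result answers this question. A \emph{local family} $\cF$ is a family of set functions that can be evaluated in polynomial time. The problem $\Avoid(\cF)$ asks to maximize a member of $\cF$ plus a linear function over the sets lying outside a given hyperplane. Formal definitions are in Sections~\ref{sec:avoid} and~\ref{sec:branched}.

\begin{theorem}\label{th:main}
For every local family $\cF$ the following problems are equivalent under polynomial-time Turing reductions:
\begin{enumerate}[(i)]
\item computing the nucleolus of a game that has an imputation and is given by a branched formulation over $\cF$;
\item deciding whether a given vector is the nucleolus of such a game;
\item $\Avoid(\cF)$.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{KT} is the case $\cF=\emptyset$. A single local step already gives the algorithms for convex games~\cite{FKK} and for weighted matching games~\cite{KPT}, and Theorem~\ref{th:main} allows such steps to be nested freely. The proof in~\cite{KT} adds congruency constraints to the dynamic program. That route is closed here, since these constraints are intractable already when the local problem is a matroid (Remark~\ref{rem:congruency}).

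The converse direction of Theorem~\ref{th:main} shows that its hypothesis cannot be weakened. In particular, the existence of a compact extended formulation does not suffice.

\begin{theorem}\label{th:compact}
There is a local family $\cF$ of $0/1$ polytopes, with extended formulations that can be written down in polynomial time, for which problems (i) and (ii) are NP-hard. In the hard instances the minimum excess coalition problem is a linear program of polynomial size.
\end{theorem}

We then turn to $b$-matching games. For a graph $G$ and $R\subseteq V(G)$, the \emph{torso} of $R$ is obtained from $G[R]$ by turning the neighbourhood of each component of $G-R$ into a clique. The \emph{capacity width} of $(G,b)$ is the least treewidth of the torso of a set $R$ that contains every vertex $v$ with $b_v\ge2$. It is at most $\tw(G)$, and it is $0$ for matching games on arbitrary graphs.

\begin{theorem}\label{th:bmatching}
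Consider weighted $b$-matching games with input length $s$.
\begin{enumerate}[(a)]
\item The nucleolus can be computed in time $s^{O(k+1)}$, where $k$ is the capacity width.
\item Computing the nucleolus is NP-hard on planar graphs with $b\le3$.
\item Computing the nucleolus is W[1]-hard with parameter $k=\tw(G)$. Under the Exponential Time Hypothesis it cannot be done in time $\varphi(k)s^{o(k)}$ for any computable function $\varphi$.
\end{enumerate}
Parts (b) and (c) hold with polynomially bounded integer weights.
\end{theorem}

A minor-closed class has unbounded treewidth exactly when it contains all planar graphs~\cite{RS}. So parts (a) and (b) give a dichotomy.

\begin{corollary}\label{cor:dichotomy}
Assume $\mathrm{P}\neq\mathrm{NP}$ and let $\cH$ be a minor-closed class of graphs. The nucleolus of weighted $b$-matching games on graphs in $\cH$ can be computed in polynomial time if and only if $\cH$ has bounded treewidth.
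\end{corollary}

\subsection{The Nucleolus}

An \emph{imputation} is a vector $x\in\R^n$ with $x([n])=\nu([n])$ and $x_i\ge\nu(\{i\})$ for all $i$. The \emph{excess} of $S$ is $x(S)-\nu(S)$, and the \emph{core} consists of the imputations with no negative excess. List the excesses of the nonempty proper coalitions in non-decreasing order. If an imputation exists, then exactly one imputation maximizes this list lexicographically~\cite{Sch}, and it is called the nucleolus. The \emph{minimum excess coalition problem} asks, given $x$, for a coalition of least excess. All input data are rational, and $\chi(S)$ denotes the incidence vector of $S$.

\subsection{Computing the Nucleolus}

The scheme of Maschler, Peleg and Shapley~\cite{MPS} finds the nucleolus with at most $n$ linear programs. Pashkovich~\cite{Pas} used a relaxation of it to treat weighted voting games. In this relaxation one separates by finding a coalition of minimum excess outside a linear subspace, and~\cite{KT} formulated that step for general games. Ebert and Ellerbrock~\cite{EE} recast it as optimization subject to a non-zero label sum, which is the form we use. They also showed that it can be harder than the minimum excess coalition problem. Theorems~\ref{th:main} and~\ref{th:compact} concern the nucleolus itself rather than one method of computing it. Our converse reduction compares the unknown optimum with one test coalition. A comparison of this kind appears in the hardness proof of Zhang et al.~\cite{ZAFBS} for proper equilibria of polytope games.

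\subsection{$b$-Matching Games}

Let $G$ be a simple graph with weights $w\in\Q^{E(G)}$ and positive integer capacities $b_v$. A \emph{$b$-matching} is a set of edges with at most $b_v$ edges at each vertex $v$. In the \emph{$b$-matching game} the players are the vertices, and $\nu(S)$ is the largest weight of a $b$-matching in $G[S]$. The imputations are the nonnegative vectors with total $\nu(V(G))$.

The nucleolus is tractable for $b\equiv1$~\cite{KPT} and for bounded treewidth~\cite{KT}. For $b\le3$, core membership~\cite{BKPW}, core nonemptiness~\cite{BBKPP} and the nucleolus~\cite{KTZ} are hard on general graphs, and the first and last of these remain hard on bipartite graphs. Like these works, we start from regular subgraph problems. The new ingredient is a gadget that fixes the payoff of a vertex while preserving planarity or treewidth. The case $b\le2$ is linked in~\cite{EE} to shortest non-zero cycles, and we do not address it. The parameter behind capacity width has been studied for Steiner trees~\cite{JS} and in graph minor theory~\cite{HLMR}.

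\section{The Linear Subspace Avoidance Problem}\label{sec:avoid}

We use the relaxed scheme only through the following statement.

\begin{lemma}[{\cite[Lemma~3]{KT}, following~\cite{Pas}}]\label{lem:mps}
Let $(n,\nu)$ be a game with an imputation, whose values have encoding length at most $s$. Suppose an oracle receives $x\in\Q^n$ and a basis of a proper subspace $\cL\subset\R^n$, and returns a coalition $S$ of minimum excess subject to $\chi(S)\notin\cL$, together with $\nu(S)$. With this oracle the nucleolus can be computed in time polynomial in $n$ and $s$.
\end{lemma}

We have $\chi(S)\notin\cL$ exactly when $a(S)\ne0$ for some vector $a$ in a basis of $\cL^\perp$. It therefore suffices to avoid one hyperplane at a time.

A \emph{local function} is a function $f:2^E\to\Q\cup\{-\infty\}$ whose domain $\dom f=\{F:f(F)>-\infty\}$ is nonempty. It is a \emph{list function} if its domain and values are written out explicitly. A \emph{local family} $\cF$ is a set of encoded local functions such that $E$ and each value $f(F)$ can be computed from the encoding in polynomial time. We identify a $0/1$ polytope with the function that is $0$ on its vertices and $-\infty$ elsewhere.

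\begin{definition}
An instance of $\Avoid(\cF)$ consists of $f\in\cF$ on a ground set $E$, vectors $c,a\in\Q^E$, and $r\in\Q$. The goal is to solve
\[
\max\{f(F)+c(F): F\in\dom f,\ a(F)\ne r\},
\]
or to report that no feasible $F$ exists.
\end{definition}

Taking $a=0$ and $r=1$ gives unconstrained maximization. Taking $a=\chi(\{e\})$ and $r=0$ forces $e\in F$. For list functions the problem is solved by enumeration. We record two further tractable cases.

\begin{lemma}\label{lem:supermodular}
If $\cF$ consists of finite-valued supermodular functions, then $\Avoid(\cF)$ can be solved in polynomial time.
\end{lemma}

\begin{proof}
A family $\mathcal P$ is a \emph{parity family} if for all $F,F'\notin\mathcal P$ we have $F\cap F'\in\mathcal P$ exactly when $F\cup F'\in\mathcal P$. Goemans and Ramakrishnan~\cite{GR} minimize any submodular function over a parity family in polynomial time. The family $\{F:a(F)\ne r\}$ is a parity family because $a$ is modular. $\blacksquare$
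\end{proof}

Say that $f$ has the \emph{exchange property} if for all distinct $X,Y\in\dom f$ there is $D\subseteq X\sd Y$ with $1\le|D|\le2$ and
\[
f(X)+f(Y)\le f(X\sd D)+f(Y\sd D).
\]
This is a weak form of the axiom for valuated delta-matroids~\cite{DW}.

\begin{lemma}\label{lem:exchange}
Suppose every $f\in\cF$ has the exchange property, and $f+c$ can be maximized in polynomial time for all $c$. Then $\Avoid(\cF)$ can be solved in polynomial time.
\end{lemma}

\begin{proof}
Let $X$ maximize $h=f+c$. If $a(X)\ne r$ we are done, so suppose $a(X)=r$. Assume the instance is feasible, and choose an optimal solution $Y$ with $|X\sd Y|$ least. Take $D$ from the exchange property. The exchange inequality also holds for $h$. Since $X$ maximizes $h$, both $h(X\sd D)$ and $h(Y\sd D)$ are at least $h(Y)$. The set $Y\sd D$ is closer to $X$ than $Y$ is, so $a(Y\sd D)=r$. Hence
\[
a(X\sd D)=a(X)+a(Y)-a(Y\sd D)=a(Y)\ne r .
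\]
Thus $X\sd D$ is optimal, and we find it by trying all $D$ with $|D|\le2$. $\blacksquare$
\end{proof}

\begin{remark}\label{rem:congruency}
Lemma~\ref{lem:exchange} applies to the bases of any matroid with an efficient independence test. Congruency constraints are much harder for matroids, as the following construction in the style of~\cite{DKS} shows. Let $p\ge5$ be prime and $k=(p-1)/2$. There are $\binom pk/p$ subsets of $\Z_p$ with size $k$ and sum $0$, and no two of them differ by a single swap. So deleting any of them from the family of all $k$-sets leaves the bases of a matroid. A deterministic algorithm with an independence oracle must query all of them before it can conclude that no basis has sum $0$ modulo $p$.
\end{remark}

\section{Branched Systems}\label{sec:branched}

Our model is a set-function version of the one in~\cite{KL}.

\begin{definition}
A \emph{branched system over $\cF$} is an acyclic digraph with a root $\rho$. Each node $v$ carries a weight $c_v\in\Q$, a vector $g_v\in\Q^n$, and a local function $f_v$ on the set of its children. Each $f_v$ is a list function or a member of $\cF$. We require that for every $F\in\dom f_v$, distinct members of $F$ have no common descendant, where a node counts as its own descendant.
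\end{definition}

A \emph{solution} $\sigma$ at $v$ consists of a set $F\in\dom f_v$ and a solution $\sigma_u$ at each $u\in F$. Its value and its vector are
\[
\val(\sigma)=c_v+f_v(F)+\sum_{u\in F}\val(\sigma_u),\qquad g(\sigma)=g_v+\sum_{u\in F}g(\sigma_u).
\]
A solution uses each node at most once, so these quantities have polynomial encoding length. When we describe a system, unspecified weights, vectors and finite list values are $0$.

\begin{definition}
A branched system is a \emph{branched formulation} of $(n,\nu)$ if every solution at $\rho$ has its vector in $\{0,1\}^n$, and for every $S\subseteq[n]$,
\[
\nu(S)=\max\{\val(\sigma):\sigma\text{ is a solution at }\rho,\ g(\sigma)=\chi(S)\}.
\]
\end{definition}

When all $f_v$ are $0/1$ polytopes we have a Branched Polyhedral System. The integral dynamic programs of~\cite{KT,MRC} need only list functions: a vertex of the hypergraph chooses one outgoing hyperarc, and a hyperarc chooses all of its heads. If such a program maximizes $\nu(S)-x(S)$ for some $x$, then adding $x^Tg_v$ to each $c_v$ gives a branched formulation of $\nu$.

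\subsection{Avoidance in Branched Systems}

We keep two solutions with different labels at each node, as one does for shortest non-zero walks in group-labelled graphs. The point to check is that few local calls suffice, although $\dom f_v$ may be exponentially large.

\begin{lemma}\label{lem:twobest}
Given a branched system over $\cF$, vectors $x,a\in\Q^n$ and $r\in\Q$, we can maximize $\val(\sigma)-x^Tg(\sigma)$ over the solutions $\sigma$ at $\rho$ with $a^Tg(\sigma)\ne r$ in polynomial time, using an oracle for $\Avoid(\cF)$.
\end{lemma}

\begin{proof}
Call $\val(\sigma)-x^Tg(\sigma)$ the \emph{profit} of $\sigma$ and $a^Tg(\sigma)$ its \emph{label}. For each node $v$, children first, we compute two solutions. The \emph{first} has maximum profit $p_v$, and we denote its label by $\ell_v$. The \emph{second}, if it exists, has maximum profit $q_v$ among the solutions with label different from $\ell_v$. The required solution is the first at $\rho$ if $\ell_\rho\ne r$, and the second otherwise.

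Fix $v$. For $F\in\dom f_v$ let $\sigma(F)$ be the solution that chooses $F$ and uses the first solution at each $u\in F$. Up to constants depending only on $v$, its profit is $f_v(F)+p(F)$ and its label is $\ell(F)$. One local call finds a maximizer $F^*$ of $f_v+p$, and $\sigma(F^*)$ serves as the first solution at $v$. For the second solution we form the following candidates, whenever they exist.
\begin{enumerate}
\item The solution $\sigma(F')$, where $F'$ maximizes $f_v+p$ subject to $\ell(F')\ne\ell(F^*)$.
\item For each child $u$ that has a second solution, let $F^u$ maximize $f_v+p$ subject to $u\in F^u$. Take both $\sigma(F^u)$ and the solution obtained from it by switching to the second solution at $u$.
\end{enumerate}
Each of the sets $F'$ and $F^u$ costs one local call. We keep the most profitable candidate whose label differs from $\ell_v$.

To see that this is correct, let $\sigma$ be any solution at $v$ with label different from $\ell_v$, and let $F$ be the set it chooses. If $\ell(F)\ne\ell(F^*)$, then $\sigma(F')$ has label different from $\ell_v$, and its profit is at least that of $\sigma(F)$ and hence of $\sigma$.

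Otherwise $\sigma(F)$ has label $\ell_v$. So at some $u\in F$, the solution $\sigma$ uses a solution whose label differs from $\ell_u$. The profit of $\sigma$ is then at most the profit of $\sigma(F^u)$ minus $p_u-q_u$. Hence both candidates for $u$ are at least as profitable as $\sigma$. Their labels differ from each other, so one of them differs from $\ell_v$. $\blacksquare$
\end{proof}

For a branched formulation, Lemma~\ref{lem:twobest} with $r=0$ finds a coalition of minimum excess subject to $a(S)\ne0$, together with its value. By Lemma~\ref{lem:mps}, problem (i) of Theorem~\ref{th:main} reduces to (iii). Clearly (ii) reduces to (i).

\subsection{Reducing Avoidance to the Nucleolus}

It remains to reduce (iii) to (ii). We build a game whose most valuable coalitions confine the nucleolus to a line. Along that line, a coalition affects the nucleolus only if it avoids the hyperplane.

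\begin{lemma}\label{lem:converse}
Let $(f,c,a,r)$ be an instance of $\Avoid(\cF)$ with optimal value $h^*\in\Q\cup\{-\infty\}$, and let $t\in\Q$. In polynomial time we can construct a branched formulation over $\cF$ of a game in which the zero vector is an imputation, and is the nucleolus if and only if $h^*\ge t$.
\end{lemma}

\begin{proof}
Scale $a$ and $r$ to be integral and put $h=f+c$. Take the least $K\ge2$ with $2^K>|r|+\sum_e|a_e|$. The player set $N$ consists of $E$, two players $z_0,z_1$, and four players $p_j,p'_j,m_j,m'_j$ for each $0\le j<K$. Define $\lambda\in\Z^N$ by
\[
\lambda_e=a_e,\quad \lambda_{z_0}=-r,\quad \lambda_{z_1}=r-a(E),\quad \lambda_{p_j}=\lambda_{p'_j}=2^j,\quad \lambda_{m_j}=\lambda_{m'_j}=-2^j .
\]
Then $\lambda(N)=0$. Let $\cA$ consist of the following coalitions:
\begin{itemize}
\item $\{p_j,m_j\}$, $\{p'_j,m_j\}$ and $\{p_j,m'_j\}$ for $j<K$;
\item $\{p_j,p'_j,m_{j+1}\}$ for $j<K-1$;
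\item $\{i,p'_0,m'_0\}\cup T_i$ for $i\in E\cup\{z_0,z_1\}$, where $T_i\subseteq\{p_j,m_j:j<K\}$ satisfies $\lambda(T_i)=-\lambda_i$ and is read off from the binary expansion of $\lambda_i$.
\end{itemize}
Solving the equations $x(A)=0$ for $j=0,1,\dots$ in turn, and then for the last group, gives
\begin{equation}\label{eq:line}
x(A)=0\text{ for all }A\in\cA\quad\Longleftrightarrow\quad x=\tau\lambda\text{ for some }\tau\in\R .
\end{equation}
For $F\in\dom f$ put $S_F=F\cup\{z_0,p'_0,m'_0\}$, so that $\lambda(S_F)=a(F)-r$. Put $B=\{p_0,p'_0,m_0\}$, so that $\lambda(B)=1$.

Choose an integer $\Omega$ of polynomial encoding length that exceeds $|t|$ and all $|h(F)|$ with $F\in\dom f$. Let $\nu(S)$ be the largest of the following \emph{offers} that applies to $S$:
\begin{enumerate}
\item $\Omega$ for $A$ and for $N\setminus A$, where $A\in\cA$;
\item $h(F)$ for $S_F$ and for $N\setminus S_F$, where $F\in\dom f$;
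\item $t$ for $B$;
\item $0$ for $\emptyset$ and for $N$;
\item $-\Omega$ for every coalition.
\end{enumerate}

This game has a branched formulation in which the root chooses exactly one child. There is one sink for each offer of types 1, 3 and 4. Type 5 is a node of weight $-\Omega$ that chooses all of its $|N|$ children, each of which may or may not choose a sink with vector $\chi(\{i\})$. Type 2 uses two nodes with function $f$, each with its own sinks $e\in E$ of weight $c_e$. The first node has vector $\chi(\{z_0,p'_0,m'_0\})$ and its sinks have vectors $\chi(\{e\})$. The second has vector $\chi(N\setminus\{z_0,p'_0,m'_0\})$ and its sinks have vectors $-\chi(\{e\})$.

Every coalition in offers 1--3 contains at least two players and omits at least two. So $\nu(\emptyset)=\nu(N)=0$ and all singletons have value $-\Omega$. In particular $\tau\lambda$ is an imputation for all $\tau$ near $0$.

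At $x=0$ the minimum excess is $-\Omega$. At any imputation, the excesses of $A\in\cA$ and $N\setminus A$ sum to $-2\Omega$. So at the nucleolus both equal $-\Omega$, and by~\eqref{eq:line} the nucleolus is $\tau^*\lambda$ for some $\tau^*$.

Coalitions with $\lambda(S)=0$ have constant excess on this line. Deleting the same entries from two sorted lists does not change their lexicographic comparison. Hence, among all $\tau$ for which $\tau\lambda$ is an imputation, $\tau^*$ minimizes
\[
\psi(\tau)=\max_{\lambda(S)\ne0}\bigl(\nu(S)-\tau\lambda(S)\bigr)
=\max\Bigl\{\max_{a(F)\ne r}\bigl(h(F)+|\tau|\,|a(F)-r|\bigr),\ \ t-\tau,\ \ -\Omega+|\tau|\max_S\lambda(S)\Bigr\}.
\]
If $h^*\ge t$, then $\psi(0)=h^*$, and the first term exceeds $h^*$ for every $\tau\ne0$. So $\tau^*=0$. If $h^*<t$, then $\psi(0)=t$ and the first and third terms are below $t$ at $\tau=0$. So $\psi(\tau)<t$ for small $\tau>0$, and $\tau^*\ne0$. $\blacksquare$
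\end{proof}

The finite values of $h$ have polynomial encoding length, so binary search on $t$ determines $h^*$ exactly. To find an optimal set, process the elements $e\in E$ in turn. Raise $c_e$ by $1$, and keep the change if and only if the optimum rises by $1$. This happens exactly when some currently optimal set contains $e$, and the optimal sets afterwards are the previous ones that contain $e$. The elements whose change was kept form an optimal set. This completes the proof of Theorem~\ref{th:main}.

\subsection{Compact Formulations Do Not Suffice}

Let $J$ be a graph with vertex set $E$, and let $1\le k\le|E|-2$. Call a $k$-subset of $E$ \emph{bad} if it is not a vertex cover of $J$. Define
\[
\cX=\{F\subseteq E:|F|\ge k-1,\ F\text{ is not bad}\}.
\]
Membership in $\cX$ is easy to test, so these sets define a local family $\cF$. Cutting off pairwise non-adjacent vertices of a polytope, as we do next, is a standard device~\cite{AADK}.

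\begin{lemma}\label{lem:ef}
An extended formulation of $\operatorname{conv}\{\chi(F):F\in\cX\}$ can be written down in polynomial time.
\end{lemma}

\begin{proof}
For $z\in[0,1]^E$ let $\dist(z,Y)=z(E)+\sum_{e\in Y}(1-2z_e)$. This is the $\ell_1$-distance from $z$ to $\chi(Y)$. We claim that the convex hull equals
\[
P=\{z\in[0,1]^E: z(E)\ge k-1,\ \dist(z,Y)\ge1\text{ for all bad }Y\}.
\]
Certainly $P$ contains $\chi(F)$ for each $F\in\cX$. Let $z$ be a vertex of $P$. If no distance constraint is tight at $z$, then $z$ is a vertex of the integral polytope $\{z\in[0,1]^E:z(E)\ge k-1\}$, and so it comes from $\cX$. If $\dist(z,Y)=1$ for a bad $Y$, then $z$ is a convex combination of the vectors $\chi(Y\sd\{e\})$. These sets have size $k\pm1$ and so lie in $\cX$. Hence $z$ is one of these vectors, which proves the claim.

A $k$-set is bad exactly when it misses both ends of some edge $uv$ of $J$. Fix such an edge and put $E'=E\setminus\{u,v\}$. By linear programming duality, $\dist(z,Y)\ge1$ holds for all $k$-sets $Y\subseteq E'$ if and only if there are $\theta\in\R$ and $\mu\in\R^{E'}_{\ge0}$ with
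\[
z(E)+k\theta-\mu(E')\ge1,\qquad \theta-\mu_e\le1-2z_e\quad\text{for all }e\in E'.
\]
One such system for each edge of $J$ gives the formulation. $\blacksquare$
\end{proof}

Now consider maximizing $-|F|$ over $F\in\cX$ subject to $|F|\ne k-1$. The optimum is at least $-k$ exactly when $J$ has a vertex cover of size $k$. So Lemma~\ref{lem:converse} with $t=-k$ shows that problems (i) and (ii) are NP-hard for $\cF$.

In the resulting game, consider the points $(\chi(S),y)$ such that $y$ is an offer for $S$. Their convex hull is the convex hull of polynomially many points, one cube, and two affine images of $P$. By Balas' theorem on unions of polytopes~\cite{Bal} it has an extended formulation of polynomial size. The minimum excess at $x$ is the minimum of $x^Tz-y$ over the points $(z,y)$ of this polytope. This proves Theorem~\ref{th:compact}.

\section{Applications}\label{sec:applications}

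We first illustrate nesting with compound simple games~\cite{Meg}. Such a game is given by a rooted tree whose leaves are the players. Each internal node carries a monotone simple game on its children, in which the empty set loses and the full set wins. A coalition wins at a leaf if it contains that player. It wins at an internal node if the children at which it wins form a winning set. Its value is $1$ if it wins at the root, and $0$ otherwise.

\begin{corollary}
Suppose each internal node is a weighted voting game with nonnegative integer weights given in unary, or a game whose winning sets are the spanning sets of a matroid with polynomial-time rank function. If the compound game has an imputation, then its nucleolus can be computed in polynomial time, whatever the depth of the tree.
\end{corollary}

\begin{proof}
For each tree node $j$ we build two nodes. The solutions at $\mathrm{any}(j)$ give all sets of players below $j$, and those at $\mathrm{win}(j)$ give the sets that win at $j$. For a leaf, and for $\mathrm{any}(j)$, list functions suffice. For internal $j$, the node $\mathrm{win}(j)$ picks a winning set $W$ of children, and chooses $\mathrm{win}(u)$ for $u\in W$ and $\mathrm{any}(u)$ for $u\notin W$. The root of the system chooses between the two nodes of the tree root, with list values $1$ for $\mathrm{win}$ and $0$ for $\mathrm{any}$. By monotonicity this is a branched formulation.

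The set chosen by $\mathrm{win}(j)$ is an affine function of $\chi(W)$, so we only need to solve avoidance over winning sets. For voting games, apply Lemma~\ref{lem:twobest} to the usual knapsack table. For matroids, linear optimization over spanning sets is greedy, and we check the exchange property. Let $X,Y$ be spanning and $e\in X\setminus Y$. If $X-e$ spans, take $D=\{e\}$. Otherwise a circuit of $Y+e$ through $e$ has an element $e'\ne e$ outside the closure of $X-e$, and we take $D=\{e,e'\}$. Lemma~\ref{lem:exchange} and Theorem~\ref{th:main} finish the proof. $\blacksquare$
\end{proof}

In the rest of this section we prove Theorem~\ref{th:bmatching}(a). Let $n=|V(G)|$, and write $N(C)$ for the set of vertices outside $C$ that have a neighbour in $C$.

\subsection{Capacity Width}

The first step adapts the treewidth algorithm of Arnborg, Corneil and Proskurowski~\cite{ACP}.

\begin{lemma}\label{lem:width}
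If $(G,b)$ has capacity width at most $k$, then in time $n^{O(k+1)}$ we can find a set $R\supseteq\{v:b_v\ge2\}$ and a tree decomposition of its torso of width at most $k$.
\end{lemma}

\begin{proof}
Consider the connected sets $C$ with $|N(C)|\le k+1$. Each is a component of $G-N(C)$, so there are $n^{O(k+1)}$ of them. Call $C$ \emph{good} if one of the following holds:
\begin{itemize}
\item $b\equiv1$ on $C$;
\item there is a set $X$ with $N(C)\subsetneq X\subseteq C\cup N(C)$ and $|X|\le k+1$ such that all components of $G[C\setminus X]$ are good.
\end{itemize}
The good sets can be found in order of increasing size. Suppose all components of $G$ are good. Then the sets $X$ in the recursion are the bags of the required decomposition, and $R$ is their union.

It remains to show that the components of $G$ are good. Fix a set $R$ and a decomposition of its torso that witness width at most $k$, and add an empty bag. We show by induction on $|C|$ that a connected set $C$ is good whenever some bag $B$ contains $N(C)$ and misses $C$. With the empty bag this covers the components of $G$.

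If $C\cap R=\emptyset$, then $C$ is good. Otherwise, since $N(C)\subseteq R$, every component of $G-R$ that meets $C$ lies in $C$. Hence $C\cap R$ is connected in the torso, and every vertex of $N(C)$ has a torso neighbour in $C\cap R$. So the bags meeting $C$ form a subtree, and every vertex of $N(C)$ occurs in a bag of this subtree. The bag $B'$ of the subtree closest to $B$ therefore contains $N(C)$. Take $X=B'\cap(C\cup N(C))$. Each component of $G[C\setminus X]$ misses $B'$ and has its neighbourhood in $B'$, so it is good by induction. $\blacksquare$
\end{proof}

\subsection{A Branched Formulation for $b$-Matching Games}

Fix $R$ and a decomposition from Lemma~\ref{lem:width}. We partition the edges of $G$ into \emph{pieces}.
\begin{itemize}
\item Each component $C$ of $G-R$ gives a piece with \emph{interior} $C$ and \emph{boundary} $N(C)$. It consists of the edges with at least one end in $C$.
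\item Each edge of $G[R]$ is a piece with empty interior, whose boundary is its pair of ends.
\end{itemize}
Every boundary is a clique of the torso, so it lies in a bag.

Let $P$ be a piece with interior $C$, and let $d$ assign a number in $\{0,\dots,n\}$ to each boundary vertex. For $S\subseteq C$ let $f_{P,d}(S)$ be the largest weight of a set of edges of $P$ that has degree exactly $d_u$ at each boundary vertex $u$, degree at most $1$ on $S$, and degree $0$ on $C\setminus S$. The value is $-\infty$ if there is no such set.

\begin{lemma}\label{lem:piece}
The functions $f_{P,d}$ with nonempty domain form a local family for which $\Avoid$ can be solved in polynomial time.
\end{lemma}

\begin{proof}
Evaluating $f_{P,d}$ is a maximum weight degree-constrained subgraph problem, so it takes polynomial time~\cite{Schr}. The same holds for maximizing $f_{P,d}+c$. Indeed, a vertex $u$ with $c_u\ge0$ may always be put into $S$, and for $c_u<0$ we add $c_u$ to the weight of each edge at $u$. By Lemma~\ref{lem:exchange} it remains to prove the exchange property.

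Let $M$ and $M'$ attain $f_{P,d}(S)$ and $f_{P,d}(S')$, where $S\ne S'$. By symmetry take $u\in S\setminus S'$. If $M$ does not cover $u$, then $D=\{u\}$ works.

Otherwise, at every vertex pair the edges of $M\setminus M'$ with those of $M'\setminus M$ as far as possible. At boundary vertices all of these edges are paired. At an interior vertex an edge stays unpaired only if exactly one of $M,M'$ covers that vertex. Start with the edge at $u$ and follow the pairs. This gives an alternating trail $Q$, which ends at an interior vertex $u'\ne u$ covered by exactly one of $M,M'$.

The sets $M\sd Q$ and $M'\sd Q$ have the same total weight as $M$ and $M'$. They also have the same degrees, except that the two sets trade their degrees at $u$ and at $u'$. So $D=\{u\}$ works if $u'\in S\cap S'$, and $D=\{u,u'\}$ works otherwise. $\blacksquare$
\end{proof}

\begin{lemma}\label{lem:formulation}
The $b$-matching game has a branched formulation over the functions $f_{P,d}$ that can be constructed in time $s^{O(k+1)}$.
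\end{lemma}

\begin{proof}
Convert the decomposition into a nice one with empty bags at the root and the leaves~\cite{Cyg}. For each piece, insert a \emph{piece node} directly above some node whose bag contains the boundary of the piece, and give it the same bag. Write $B_i$ for the bag of a tree node $i$.

The system has a sink with vector $\chi(\{u\})$ for each $u\notin R$. It has a node $(P,d)$ with function $f_{P,d}$, whose children are the sinks of the interior of $P$. It also has a node $(i,d)$ for each tree node $i$ and each $d\in\{0,\dots,n\}^{B_i}$. If $i$ is a leaf then $(i,d)$ is a sink. Otherwise $(i,d)$ chooses exactly one \emph{transition} node, and a transition chooses all of its children. The transitions are as follows.
\begin{itemize}
\item \textbf{Introduce} $v$, with child $j$. If $d_v=0$ there is one transition, with child $(j,d|_{B_j})$.
\item \textbf{Forget} $v$, with child $j$. For each extension $d'$ of $d$ to $B_j$ with $d'_v\le b_v$ there is a transition with child $(j,d')$ and vector $\chi(\{v\})$. If $d'_v=0$ there is a second one with the same child and vector $0$.
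\item \textbf{Join}, with children $j,j'$. For each splitting $d=d'+d''$ there is a transition with children $(j,d')$ and $(j',d'')$.
\item \textbf{Piece} $P$, with child $j$. For each splitting $d=d'+d''$ with $d''$ supported on the boundary of $P$, there is a transition with children $(j,d')$ and $(P,d'')$.
\end{itemize}
Working upwards, delete the nodes that have no solution. Two children of a transition belong to disjoint parts of the tree, so they have no common descendant. The system has $n^{O(k+1)}$ nodes.

Let $E_i$ be the set of edges in the pieces at or below $i$. Let $V_i$ consist of the interiors of these pieces and the vertices forgotten at or below $i$. We claim that every solution at $(i,d)$ has vector $\chi(S)$ for some $S\subseteq V_i$. We also claim that the largest value of a solution with vector $\chi(S)$ equals the largest weight of a set $M\subseteq E_i$ with degrees exactly $d$ on $B_i$, at most $b$ on $S$, and $0$ on $V_i\setminus S$.

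Both claims follow by induction from three properties of tree decompositions. A vertex introduced at $i$ meets no edge of $E_i$. All edges at a vertex forgotten at $i$ lie in $E_i$. At a join or piece node, $E_i$ and $V_i$ are disjoint unions of the corresponding sets for the two parts. At the root, the largest weight in question is $\nu(S)$. $\blacksquare$
\end{proof}

To prove Theorem~\ref{th:bmatching}(a), try $k=0,1,\dots$ in Lemma~\ref{lem:width}, and then apply Lemmas~\ref{lem:piece} and~\ref{lem:formulation} and Theorem~\ref{th:main}.

\section{Lower Bounds for $b$-Matching Games}\label{sec:lower}

Call a set of edges \emph{saturated} if each vertex $v$ has degree $0$ or $b_v$ in it. The problem \textsc{Saturation} asks whether a graph with capacities given in unary has a nonempty saturated set. We reduce it first to a gap version of core nonemptiness, and then to the nucleolus.

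\subsection{From the Core to the Nucleolus}

A long odd cycle detects an empty core. For the nucleon, Aziz and Cs\'aji~\cite{AC} use a disjoint edge for the same purpose.

\begin{lemma}\label{lem:cycle}
Consider a $b$-matching game on $G=(V,E)$ with $W=\nu(V)\ge1$. Add a disjoint odd cycle $Z$ of length $\ell>W$, with unit weights and capacities, and let $x^*$ be the nucleolus of the enlarged game.
\begin{enumerate}[1)]
\item If the game on $G$ has a nonempty core, then $x^*(V)=W$.
\item If every imputation of the game on $G$ gives some coalition excess at most $-1$, then $x^*(V)\ne W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta\ge0$ let
\[
\epsilon_G(\beta)=\max_{x\ge0,\ x(V)=\beta}\ \min_{S\subseteq V}\bigl(x(S)-\nu(S)\bigr),
\]
and define $\epsilon_Z$ in the same way. Both functions are concave. By symmetry, uniform payoffs are optimal on $Z$, which gives
\[
\epsilon_Z\bigl(\tfrac{\ell-1}2+\delta\bigr)=\bigl(1-\tfrac1\ell\bigr)\min\{\delta-\tfrac12,0\}.
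\]
Excesses add over components. So among imputations with $x(V)=W-\delta$, the best minimum excess over all coalitions is
\[
\Phi(\delta)=\epsilon_G(W-\delta)+\bigl(1-\tfrac1\ell\bigr)\min\{\delta-\tfrac12,0\}.
\]
The coalitions $\emptyset$ and $V$ show that $\epsilon_G(W-\delta)\le\min\{0,-\delta\}$, so $\Phi$ is negative everywhere. The minimum excess of an imputation is therefore attained by a nonempty proper coalition. Hence $\delta^*=W-x^*(V)$ maximizes $\Phi$.

In case 1) we have $\epsilon_G(W)=0$. The bound on $\epsilon_G$ then gives $\Phi(\delta)<\Phi(0)$ for all $\delta\ne0$, so $\delta^*=0$.

In case 2) we have $\epsilon_G(W)\le-1$, while $\epsilon_G(0)=-W$. For $0<\delta\le\frac12$, concavity gives $\epsilon_G(W-\delta)\ge\epsilon_G(W)-\delta(1-\frac1W)$. Thus $\Phi(\delta)-\Phi(0)\ge\delta(\frac1W-\frac1\ell)>0$, and $\delta^*\ne0$. $\blacksquare$
\end{proof}

\subsection{Fixing the Payoff of a Vertex}

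\begin{definition}
A \emph{pin} of capacity $\beta$ is a graph $\Gamma$ with capacities and a terminal $v$ with $b_v=\beta$, such that:
\begin{enumerate}[(P1)]
\item some saturated set covers all vertices of $\Gamma$;
\item $\chi(V(\Gamma)-v)$ is a nonnegative combination, with coefficients summing to at most $2$, of vectors $\chi(V(M))$ with $M$ saturated;
\item any edge set that has degree $0$ or $b_u$ at every $u\ne v$ has degree $0$ or $\beta$ at $v$.
\end{enumerate}
\end{definition}

Properties (P1) and (P2) will bound the payoff of $v$ from above. Property (P3) prevents $v$ from using only part of its capacity inside the pin.

\begin{lemma}\label{lem:pins}
For every $\beta\ge1$ there is a pin of capacity $\beta$ with $O(\beta)$ vertices and treewidth at most $6$. There is also a planar pin of capacity $3$ with all capacities at most $3$.
\end{lemma}

\begin{proof}
\emph{Bounded treewidth.} Take vertices $v,u_1,u_2,u_3$ of capacity $\beta$. Take $\beta$ triangles $q_{i1}q_{i2}q_{i3}$ whose vertices have capacity $2$. Add the edges $u_jq_{ij}$ and $vq_{i3}$ for all $i$ and $j$.

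For (P1), use all the added edges together with the edges $q_{i1}q_{i2}$. For (P2), note that for each pair $j<j'$ the $\beta$ paths $u_jq_{ij}q_{ij'}u_{j'}$ form a saturated set, and give these three sets coefficient $\frac12$.

For (P3), each $u_j$ uses all of its edges or none. The vertices of a triangle have even degrees, so an even number of used edges leave it. Hence $vq_{i3}$ is used exactly when an odd number of the $u_j$ are covered, and this does not depend on $i$. Finally, deleting $v,u_1,u_2,u_3$ leaves disjoint triangles, so the treewidth is at most $6$.

\emph{Planar.} Take the eight vertices $z\in\F_2^3$ of a cube, each of capacity $3$, with terminal $v=0$. We do not use the edges of the cube. Inside each of its six faces place a wheel with a hub $h$ and a rim $q_0q_1q_2q_3$, all of capacity $2$. Join the four rim vertices to the four corners of the face in cyclic order. This graph is drawn on the surface of the cube, so it is planar.

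For (P1), use all edges at the cube vertices, together with the edges $q_0h$, $hq_1$, $q_2q_3$ of each wheel.

For (P3), each $z\ne0$ uses all three of its edges or none. An even number of used edges leave each wheel. Add these parity conditions for two opposite faces. The result says that the edge from $v$ into one of these faces is used exactly when an odd number of the vertices $z\ne0$ are covered. This condition is the same for all three edges at $v$.

For (P2), we build a saturated set $M_\phi$ for each of the seven nonzero linear forms $\phi$ on $\F_2^3$. It contains all edges at the cube vertices with $\phi(z)=1$. In each wheel this reaches an even set of rim vertices, which we join in pairs by paths as follows.
\begin{itemize}
\item Suppose the face does not contain $0$. Then each of the seven nonempty even subsets of the rim occurs for exactly one $\phi$. Join the full set as in (P1). Join the two opposite pairs and one adjacent pair through $h$. Join the other three pairs by rim edges.
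\item Suppose the face contains $0$, with $q_0$ adjacent to $0$. Then the empty set occurs once, and each of $\{q_1,q_3\}$, $\{q_1,q_2\}$, $\{q_2,q_3\}$ occurs twice. Use the paths $q_1q_0q_3$, $q_1q_0hq_2$ and $q_2hq_3$, respectively.
\end{itemize}
Each $z\ne0$ has $\phi(z)=1$ for four forms, so $z$ and its three neighbours are each covered by exactly four of the sets. By construction the same holds for every hub and every neighbour of $v$. No set covers $v$. So coefficient $\frac14$ on each $M_\phi$ proves (P2). $\blacksquare$
\end{proof}

\begin{lemma}\label{lem:reduction}
\textsc{Saturation} on a graph $H$ reduces in polynomial time to computing the nucleolus of one $b$-matching game with polynomially bounded integer weights. The graph of the game can be taken to have treewidth at most $\max\{\tw(H),6\}$. If $H$ is planar and $b\equiv3$, it can instead be taken planar with $b\le3$.
\end{lemma}

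\begin{proof}
Form $G=(V,E)$ by attaching to each $v\in V(H)$ its own pin $\Gamma_v$ of capacity $b_v$ with terminal $v$. Assume $H$ has an edge and let $\alpha=7|E(H)|$. Give the edges of the pins weight $2\alpha$ and the edges of $H$ weight $2\alpha+7$. Put $y=\alpha b$. For a $b$-matching $M$ in $G[S]$ we have
\begin{equation}\label{eq:deficiency}
y(S)-w(M)=\alpha\sum_{u\in S}\bigl(b_u-\deg_M(u)\bigr)-7\,|M\cap E(H)| .
\end{equation}
By (P1), $\nu(V)\ge y(V)$.

Suppose $H$ has no nonempty saturated set. If the sum in~\eqref{eq:deficiency} is positive, then the right side is nonnegative by the choice of $\alpha$. If the sum is zero, then $M$ is saturated. By (P3), $M\cap E(H)$ is then saturated in $H$, so it is empty. Thus $y(S)\ge\nu(S)$ for all $S$. In particular $\nu(V)=y(V)$ and $y$ is in the core.

We can compute $\nu(V)$ in polynomial time. If $\nu(V)\ne y(V)$, the previous paragraph lets us answer yes. So assume $\nu(V)=y(V)$, and suppose $H$ has a nonempty saturated set $M$. We claim that every imputation $x$ gives some coalition excess at most $-1$.

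Suppose not. By~\eqref{eq:deficiency}, $x(T)>y(T)-1$ whenever $T$ is the vertex set of a saturated set. The set $V\setminus V(\Gamma_v)$ is a union of pins, so (P1) gives $x(V(\Gamma_v))<y(V(\Gamma_v))+1$. By (P2), $x(V(\Gamma_v)-v)>y(V(\Gamma_v)-v)-2$. Hence $x_v<y_v+3$ for every $v\in V(H)$. For $U=V(M)$ we obtain
\[
x(U)-\nu(U)<3|U|-7|M|\le-|M|\le-1,
\]
a contradiction.

Lemma~\ref{lem:cycle} now distinguishes the two cases, using a cycle of polynomial length. Pins are attached at single vertices, so the claims on treewidth and planarity follow from Lemma~\ref{lem:pins}. $\blacksquare$
\end{proof}

For $b\equiv3$, \textsc{Saturation} asks for a cubic subgraph. Stewart~\cite{Ste} proved that this problem is NP-complete on planar graphs. With Lemma~\ref{lem:reduction} this proves Theorem~\ref{th:bmatching}(b).

\subsection{The Dependence on Treewidth}

In \textsc{Multicoloured Clique} we are given a graph with vertex classes $V_1,\dots,V_k$, and we seek a clique with one vertex in each class. The problem is W[1]-hard. Under the Exponential Time Hypothesis it has no algorithm running in time $\varphi(k)s^{o(k)}$~\cite{Cyg}. So Theorem~\ref{th:bmatching}(c) follows from Lemma~\ref{lem:reduction} and the next lemma.

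\begin{lemma}
\textsc{Multicoloured Clique} with $k\ge3$ classes reduces in polynomial time to \textsc{Saturation} on a graph of treewidth at most $2k+3$.
\end{lemma}

\begin{proof}
Number the vertices of each class with distinct elements of $\{1,\dots,L-1\}$, where $L-1$ is the size of the largest class. A \emph{wire} is a path of length two whose middle vertex is new and has capacity $2$. We create the following vertices.
\begin{itemize}
\item For each pair $\{i,j\}$ of classes, a \emph{selector} of capacity $2$.
\item For each $i$ and each two consecutive elements $j<j'$ of $[k]\setminus\{i\}$, a \emph{checker} $z_{i,j,j'}$ of capacity $2L+1$.
\item For each edge between $V_i$ and $V_j$, an \emph{option} adjacent to the selector of $\{i,j\}$. Let $a$ be the number of its end in $V_i$. Join the option by $2a$ wires to the checker $z_{i,j,j'}$ and by $2(L-a)$ wires to the checker $z_{i,j'',j}$, whenever these exist. Do the same for its end in $V_j$, with the roles of $i$ and $j$ exchanged.
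\item A \emph{root}, adjacent to all selectors and all checkers.
\end{itemize}
The root and the options have capacity equal to their degree. Since $k\ge3$, every option has a wire.

Let $M$ be a nonempty saturated set. Every edge meets the root, an option or a checker, and in each case it follows that $M$ covers a checker. That checker has odd degree in $M$ and receives an even number of wires, so it uses its edge to the root. Hence all edges at the root are used. Each selector therefore uses exactly one option, and each checker receives exactly $2L$ wires.

Let $a$ and $a'$ be the ends in $V_i$ of the edges selected for $\{i,j\}$ and $\{i,j'\}$. The checker $z_{i,j,j'}$ gives $2a+2(L-a')=2L$, so $a=a'$. Thus the selected edges form a clique. Conversely, given a clique, the edges at the root together with all edges and wires of its options form a saturated set.

To bound the treewidth, take a path with one bag for each pair $\{i,j\}$, in lexicographic order. Each bag contains the root and the selector of its pair. Put $z_{i,j,j'}$ into all bags from $\{i,j\}$ to $\{i,j'\}$. The pairs containing $i$ occur in increasing order of their other element, so each bag has at most two checkers for each $i$. For each option, attach a copy of the bag of its pair with the option added. For each of its wires, attach to that bag a further copy with the middle vertex added. All bags have at most $2k+4$ vertices. $\blacksquare$
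\end{proof}

\section{Conclusion and Future Work}

We have shown that the nucleolus over branched systems is exactly as hard as avoiding a hyperplane in one local problem, and that compact extended formulations do not make it easy. For weighted $b$-matching games, the algorithms of~\cite{KPT} and~\cite{KT} are two cases of one algorithm. Under standard assumptions, its exponent is optimal up to a constant factor, and no minor-closed class of unbounded treewidth is tractable.

Two questions are left open. The hard polytopes of Theorem~\ref{th:compact} are compact only after adding variables, whereas the polytope of an integral dynamic program is a $0/1$ polytope of the form $\{z\ge0:Az=d\}$. Can avoidance be solved in polynomial time for every $0/1$ polytope of this form? By Theorem~\ref{th:main}, a positive answer would carry over to the nucleolus.

Also, capacity width is unbounded on planar graphs in which all vertices with $b_v\ge2$ lie on one face, and our reductions do not reach this class. We do not know the complexity of its nucleolus.

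\end{document}
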